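# SHORT PROOFS OF TWO GLOBAL PROPERTIES OF THE SQUARE ROOT LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of both theorems in Hall's 1992 study of Abramson's variable bandwidth density estimator, for symmetric, compactly supported kernels. The first theorem describes integrated squared bias for a univariate density $f$ such that $f$ and $(1/f)^{(4)}$ behave like powers in the tails. We obtain it from four derivatives, without analyticity. The second is an almost sure expansion of the cross-validation criterion with a compactly supported weight, for $f$ with four continuous derivatives. We deduce it from sample splitting, using two derivatives of the kernel in every dimension. It requires $f$ to be bounded away from zero on a neighbourhood of the truncation windows. Hall's conditions imply this for a small truncation radius, and an example shows that his statement is false for an arbitrary radius.

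*Key words and phrases.* Cross-validation, density estimation, sample splitting, square root law, variable bandwidth.

## 1. Introduction

A nonnegative kernel estimator with a fixed bandwidth $h$ generally has bias of size $h^2$. Abramson's square root law [1] lowers this to $h^4$ at a fixed point, by giving each observation its own bandwidth. The wide windows attached to observations in regions of low density can, however, spoil the gain; see Terrell and Scott [12] and Hall, Hu and Marron [7].

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^p$. Throughout, $K$ is a bounded probability density which is symmetric in each variable and vanishes for $|u|>R$. The ideal estimator is

$$
\hat f(x)=\frac1{nh^p}\sum_{i}f(X_i)^{p/2}K\Big\{\frac{(x-X_i)f(X_i)^{1/2}}h\Big\}\,\mathbf 1\{|x-X_i|\le(1+|x|)\log h^{-1}\}.
$$

Its adaptive version uses a truncation radius $A>0$ and the pilot estimator $\tilde f(x)=(nh_1^p)^{-1}\sum_iK\{(x-X_i)/h_1\}$:

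$$
\check f(x)=\frac1{nh^p}\sum_{i}\tilde f(X_i)^{p/2}K\Big\{\frac{(x-X_i)\tilde f(X_i)^{1/2}}h\Big\}\,\mathbf 1\{|x-X_i|\le A\}.
$$

Hall [6] established two theorems about these estimators, and we keep his numbering. Theorem 2.1 says that, for $p=1$ and tails like $|x|^{-\alpha}$, the tails determine the integrated squared bias of $\hat f$ once $\alpha\ge7/2$. His proof assumes that $f$ is analytic, sums an infinite Taylor series using the techniques of [5], and treats three ranges of $x$. In Section 2 we retain his spatial scale, but replace the series by one differential identity. A single application of dominated convergence covers both of his outer ranges.

Theorem 3.1 justifies choosing $h$ in $\check f$ by weighted cross-validation. The proof in [6] expands in the pilot error to an order that grows with $p$. It bounds the linear terms by a moment calculation which is given in outline, and the leading term by a $U$-statistic decomposition and a martingale inequality. In Section 3 we expand only to first order. The resulting statistic is an average of statistics in which the pilot estimator, the final estimator and the validation use separate thirds of the sample. Each of these is conditionally a mean of independent variables.

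Several ingredients are borrowed. The local bias expansion is known, as is the change of variable by which we reach it; see Hall [5], McKay [10] and the uniform versions given by Giné and Sang [3, 4]. Linearization in the pilot estimator goes back to Hall and Marron [8]. Averaging over splits is a form of Hoeffding's device [9], familiar in decoupling [2]. The proofs below do not rely on any earlier result about density estimators.

We write $c,C$ for positive constants whose values may change, and $u\asymp v$ for $cv\le u\le Cv$.

## 2. Integrated squared bias of the ideal estimator

Let $p=1$. Assume that $f$ is positive, has four continuous derivatives and, for some $\alpha>1$ and $C_1,C_2>0$, satisfies

$$
f(x)\sim C_1|x|^{-\alpha},\qquad |(1/f)^{(4)}(x)|\sim C_2|x|^{\alpha-4}\qquad\text{as }|x|\to\infty. \tag{2.1}
$$

Put $\kappa=\frac1{24}\int u^4K(u)\,du$, $a_0=\kappa(1/f)^{(4)}$ and $f_\infty(z)=C_1|z|^{-\alpha}$. For $\alpha>2$ let

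$$
a(z)=\int f_\infty(y)^{3/2}K\{(z-y)f_\infty(y)^{1/2}\}\,dy-f_\infty(z),
$$

the bias produced by the pure power law at bandwidth 1. Define

$$
(H,b)=\begin{cases}
\big(h^8,\ \int a_0^2\big),&\alpha<7/2,\\[2pt]
\big(h^8\log h^{-1},\ \tfrac83\kappa^2C_2^2\big),&\alpha=7/2,\\[2pt]
\big(h^{2(2\alpha-1)/(\alpha-2)},\ \int a^2\big),&\alpha>7/2.
\end{cases}
$$

**THEOREM 2.1.** *If $f$ and $K$ are as above, then $0<b<\infty$ and $\int(E\hat f-f)^2\sim bH$ as $h\to0$.*

**REMARK 2.1.** These are the assumptions of [6], less analyticity and the bounds on derivatives of all orders imposed there.

**REMARK 2.2.** The function $a$ is even. For $z>0$ the substitution $y=\pm(z/u)^{2/\alpha}$ gives

$$
a(z)=\frac2\alpha C_1^{3/2}z^{(2/\alpha)-3}\int_0^\infty\sum_\pm K\{C_1^{1/2}u(1\pm z^{(2/\alpha)-1}u^{-2/\alpha})\}u^{2-(2/\alpha)}\,du-C_1z^{-\alpha}.
$$

This is the formula in [6], except that the exponents $3/2$ and $1/2$ on $C_1$ are missing there.

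The following local expansion serves in both sections, so we state it for general $p$.

**LEMMA 2.1.** *Let $g$ range over a family of functions on the ball $|y|\le\rho$ which is bounded in $C^4$ and bounded below by a positive constant. Then, uniformly in $g$ as $t\to0$,*

$$
\int_{|y|\le\rho}t^{-p}g(y)^{1+p/2}K\{yg(y)^{1/2}/t\}\,dy=g(0)+O(t^4).
$$

*If $p=1$ and the functions $g^{(4)}$ are equicontinuous, the remainder is $\kappa t^4(1/g)^{(4)}(0)+o(t^4)$, again uniformly.*

**PROOF.** Put $\sigma=g^{-1/2}$. For $v$ in a fixed neighbourhood of 0, the map $y\mapsto v\sigma(y)$ is a contraction of the ball. Let $y(v)$ be its fixed point. By the implicit function theorem, the functions $\phi(v)=g\{y(v)\}$ are bounded in $C^4$, and their fourth derivatives are equicontinuous if those of $g$ are.

Write $d=v\cdot\nabla\sigma(y)$. The Jacobian matrix of $y(v)$ is $\sigma(\mathrm{Id}-v\nabla\sigma^{T})^{-1}$. It has determinant $\sigma^p/(1-d)$ and sends $v$ to $\sigma v/(1-d)$. Since $\nabla g=-2g\nabla\sigma/\sigma$, we have $v\cdot\nabla\phi=-2gd/(1-d)$. Therefore

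$$
g(y)^{1+p/2}\,dy=\frac{g(y)}{1-d}\,dv=\Phi(v)\,dv,\qquad\text{where }\ \Phi=\phi-\tfrac12\,v\cdot\nabla\phi, \tag{2.2}
$$

and the integral equals $\int K(u)\Phi(tu)\,du$ for small $t$.

Passing from $\phi$ to $\Phi$ multiplies the Taylor term of degree $k$ by $1-k/2$. Thus the quadratic term disappears. The odd terms integrate to zero, which proves the first claim. For $p=1$ the quartic term of $\Phi$ is $-\phi^{(4)}(0)v^4/24$. Lagrange's inversion formula for $y=v\sigma(y)$, an identity between Taylor coefficients, gives

$$
\phi^{(4)}(0)=(\sigma^4g')'''(0)=(g'/g^2)'''(0)=-(1/g)^{(4)}(0).\qquad\square
$$

**PROOF OF THEOREM 2.1.** Put $\beta=E\hat f-f$ and $r=r(x)=1+|x|$, so that $f\asymp r^{-\alpha}$ and

$$
E\hat f(x)=h^{-1}\int f(y)^{3/2}K\{(x-y)f(y)^{1/2}/h\}\,\mathbf 1\{|x-y|\le r(x)\log h^{-1}\}\,dy. \tag{2.3}
$$

The bandwidth at $x$, relative to $r(x)$, is $t(x)=h/\{r(x)f(x)^{1/2}\}\asymp hr^{(\alpha-2)/2}$.

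*(i) The central range.* Consider $g_x(v)=f(x+rv)/f(x)$ for $|v|\le\frac12$. We have $g_x\asymp1$. By (2.1), the functions

$$
(1/g_x)^{(4)}(v)=f(x)r^4(1/f)^{(4)}(x+rv)
$$

converge uniformly as $x\to\infty$ and as $x\to-\infty$. They depend continuously on $x$, and so form a bounded, equicontinuous family. On an interval, bounds on a function and its fourth derivative control the intermediate derivatives. Hence the $g_x$ satisfy all the conditions of Lemma 2.1. Applying it with $t=t(x)$, we find that for small $h$ the part of (2.3) with $|y-x|\le r(x)/2$ equals

$$
f(x)+h^4a_0(x)+o(h^4r^{\alpha-4}),\qquad\text{uniformly as }t(x)\to0. \tag{2.4}
$$

A point $y$ contributes to (2.3) only if $|x-y|\le Rt(y)r(y)$. When $t(y)\le1/(3R)$, this implies $|x-y|\le r(y)/3$ and hence $|x-y|\le r(x)/2$. The rest of (2.3) therefore comes from points with $t(y)>1/(3R)$.

If $\alpha\le2$, then $\sup t\le Ch$, so for small $h$ there are no such points. As $r^{\alpha-4}$ is square integrable, (2.4) gives $h^{-4}\beta\to a_0$ in $L^2$, which is the required result.

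From now on let $\alpha>2$, and put $l=h^{-2/(\alpha-2)}$. The points with $t(y)>1/(3R)$ have $r(y)>cl$, and contribute at most $Ch^{-1}l^{1-3\alpha/2}=Cl^{-\alpha}$. Thus, for each small $\varepsilon>0$ and all sufficiently small $h$,

$$
|\beta(x)-h^4a_0(x)|\le\omega(\varepsilon)h^4r^{\alpha-4}+Cl^{-\alpha}\qquad\text{for }|x|\le\varepsilon l, \tag{2.5}
$$

where $C$ does not depend on $\varepsilon$, and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

*(ii) The tails.* Put $f_l(y)=l^\alpha f(ly)$. Then $f_l(y)\asymp(l^{-1}+|y|)^{-\alpha}$, and $f_l\to f_\infty$ away from 0. Rescaling (2.3) gives

$$
l^\alpha\beta(lz)=\int f_l(y)^{3/2}K\{(z-y)f_l(y)^{1/2}\}\,\mathbf 1\{|z-y|\le(l^{-1}+|z|)\log h^{-1}\}\,dy-f_l(z).
$$

Let $|z|>\varepsilon$, with $\varepsilon$ and then $h$ small. Points $|y|\le\varepsilon/2$ contribute neither to this integral nor to the one defining $a(z)$, since their windows have radius at most $C(l^{-1}+\varepsilon)^{\alpha/2}<\varepsilon/2$.

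For each other $y$, regard the integrand as a function of $z$. It converges in $L^2$ to the integrand defining $a$, because dilation is continuous in $L^2$ and the indicator tends to 1 almost everywhere. Its $L^2$ norm is at most $Cf_l(y)^{5/4}\le C|y|^{-5\alpha/4}$, which is integrable over $|y|>\varepsilon/2$. Minkowski's inequality and dominated convergence now show that $l^\alpha\beta(l\,\cdot)\to a$ in $L^2(|z|>\varepsilon)$. Consequently

$$
l^{2\alpha-1}\int_{|x|>\varepsilon l}\beta^2\to b_\varepsilon:=\int_{|z|>\varepsilon}a^2<\infty. \tag{2.6}
$$

*(iii) Conclusion.* Note that $l^{1-2\alpha}=h^8l^{2\alpha-7}$. If $\alpha\le7/2$, this is $o(H)$, so the tails and the last term of (2.5) are negligible. Moreover,

$$
h^8\int_{|x|\le\varepsilon l}a_0^2\sim bH,\qquad h^8\int_{|x|\le\varepsilon l}r^{2\alpha-8}\le CH.
$$

By (2.5), every limit point of $(H^{-1}\int\beta^2)^{1/2}$ lies within $C\omega(\varepsilon)$ of $b^{1/2}$. Let $\varepsilon\to0$.

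If $\alpha>7/2$, then $H=l^{1-2\alpha}$. By (2.5), (2.6) and $|a_0|\le Cr^{\alpha-4}$, every limit point of $H^{-1}\int\beta^2$ lies between $b_\varepsilon$ and $b_\varepsilon+C(\varepsilon^{2\alpha-7}+\varepsilon)$. Since $b_\varepsilon\uparrow b$ as $\varepsilon\downarrow0$, it follows that $b$ is finite and is the limit.

It remains to check that $b>0$, which is clear from (2.1) unless $\alpha>7/2$. In that case, in the definition of $a$, the kernel centred at any $y>C\lambda^{2/\alpha}$ puts at least a quarter of its mass on $(\lambda,\infty)$. So $\int_\lambda^\infty(a+f_\infty)\ge c\lambda^{2(1-\alpha)/\alpha}$. For large $\lambda$ this exceeds $\int_\lambda^\infty f_\infty$, whence $\int a^2>0$. $\square$

## 3. Cross-validation and sample splitting

Now let $p\ge1$. Let $w$ be a bounded measurable weight vanishing outside a compact set $\mathscr R$, and let $\mathscr R_\varepsilon$ be the closed $\varepsilon$-neighbourhood of $\mathscr R$. Write $\tilde f_j$ and $\check f_j$ for the pilot and adaptive estimators computed from the $n-1$ observations other than $X_j$. In the weighted error $\int(\check f-f)^2w$, the only unknown quantity that involves $h$ is $I=\int\check ffw$. Cross-validation estimates it by

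$$
\hat I=\frac1n\sum_j\check f_j(X_j)w(X_j).
$$

Assume that $K$ has two bounded derivatives, that $f$ has four bounded, continuous derivatives on some $\mathscr R_\varepsilon$, and that

$$
f\text{ is bounded away from zero on }\mathscr R_{A'}\text{ for some }A'>A. \tag{3.1}
$$

Fix $0<B_1<B_2$. Let $\mathscr H$ be the set of pairs $(h,h_1)$ for which $n^{1/(p+8)}h$ and $n^{1/(p+4)}h_1$ both lie in $[B_1,B_2]$.

**THEOREM 3.1.** *Under these assumptions there is a $c>0$ such that, almost surely and uniformly over $\mathscr H$,*

$$
\hat I-I=\frac1n\sum_jf(X_j)w(X_j)-\int f^2w+O(n^{-c}h^8). \tag{3.2}
$$

**REMARK 3.1.** In [6] the remainder is $o\{(nh)^{-1}+h^8\}$ and $K$ has at least $(p/2)+2$ derivatives. By (3.2), the criterion $\int\check f^2w-2\hat I$ differs from the weighted error by a term free of the bandwidths, plus $o(h^8)$. Uniformity in $h_1$ allows the pilot bandwidth to be chosen from the data, within the stated range.

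**REMARK 3.2.** Hall assumes that $f$ is bounded away from zero on $\mathscr R_\varepsilon$, which gives (3.1) whenever $A<\varepsilon$. He allows any $A>0$, but sets the truncation aside in his proof. The example at the end of this section shows that his conclusion can fail when (3.1) is omitted.

**REMARK 3.3.** The definition of $\check f_j$ in [6] is printed with radius $Ah$ instead of $A$. Step (i) below shows that using a radius $A_1h$, with $A_1>R/\min_{\mathscr R}f^{1/2}$, leaves either estimator unchanged on $\mathscr R$ for large $n$. The theorem therefore covers such radii too, including the truncation proposed in [7].

**PROOF OF THEOREM 3.1.** Put

$$
\gamma=n^{-4/(p+8)}\asymp h^4\asymp(nh^p)^{-1/2},\qquad \delta=n^{-2/(p+4)}\asymp h_1^2\asymp(nh_1^p)^{-1/2},
$$

so that $\gamma\le\delta$. Let $\|\cdot\|_q$ be the $L^q$ norm of a random variable, where $q\ge2$, and let $\eta>0$ be small. Constants may depend on $q$. Rosenthal's inequality [11] states that, for independent centred variables,

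$$
E\Big|\sum\xi_i\Big|^q\le C\Big\{\Big(\sum E\xi_i^2\Big)^{q/2}+\sum E|\xi_i|^q\Big\}.
$$

We use two standard facts.

(a) *If $\bar\xi$ is the mean of $m$ independent copies of $\xi$, where $|\xi|\le CM$, $E|\xi|\le C$ and $M\le m$, then $\|\bar\xi-E\xi\|_q\le C(M/m)^{1/2}$.* This follows at once from Rosenthal's inequality.

(b) *Let $Z_n(\theta)$ be Lipschitz with constant $O(n^C)$, on a nonrandom subset of a fixed Euclidean ball. If $\sup_\theta\|Z_n(\theta)\|_q=O(n^{-\nu})$ for every $q$, then $\sup_\theta|Z_n(\theta)|=o(n^{\eta-\nu})$ almost surely.* Indeed, it suffices to consider a net with polynomially many points. Markov's inequality with large $q$ and the Borel–Cantelli lemma then apply.

In each use of (b), the parameter includes $(h,h_1)$, so the bounds are uniform over $\mathscr H$. The Lipschitz condition will hold because $K$ and $\nabla K$ are Lipschitz, as is $f$ near $\mathscr R$.

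*(i) Linearization.* We may assume $\varepsilon\le A$. Put $S=\mathscr R_{\varepsilon/2}$. We have $E\tilde f\ge c$ on $\mathscr R_A$ by (3.1), and $E\tilde f=f+O(h_1^2)$ on $S$. Apply (a) and (b) to $\tilde f(y)/E\tilde f(y)-1$. Almost surely, for large $n$,

$$
\tilde f\ge c\ \text{ on }\mathscr R_A,\qquad \sup_S|\tilde f-f|=o(n^\eta\delta). \tag{3.3}
$$

The identity $(n-1)(\tilde f_j-\tilde f)(y)=\tilde f(y)-h_1^{-p}K\{(y-X_j)/h_1\}$ gives

$$
\max_j|\tilde f_j-\tilde f|\le C\delta^2,\qquad\sum_j|\tilde f_j-\tilde f|\le4\tilde f. \tag{3.4}
$$

Hence (3.3) holds for all the $\tilde f_j$ simultaneously. Every observation in $\mathscr R_A$ thus has a window of radius $O(h)$. For $x\in\mathscr R$ we may therefore replace the indicators in $\check f(x)$ and $\check f_j(x)$ by $\mathbf 1\{X_i\in S\}$.

For $y\in S$ define

$$
L(x,y,s)=w(x)h^{-p}s^{p/2}K\{(x-y)s^{1/2}/h\}.
$$

With primes denoting derivatives in $s$, write $L=L_1+L_2$, where

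$$
L_1(x,y,s)=L\{x,y,f(y)\}+\{s-f(y)\}L'\{x,y,f(y)\}.
$$

Set all these functions to zero for $y\notin S$. For $s$ in a fixed compact subinterval of $(0,\infty)$,

$$
|L|+|L'|+|L''|\le Ch^{-p}\,\mathbf 1\{x\in\mathscr R,\ |x-y|\le Ch\}. \tag{3.5}
$$

Put $s_i=\tilde f(X_i)$ and $s_{ij}=\tilde f_j(X_i)$, and let "ave" denote the average over pairs $i\ne j$. Then

$$
\hat I=\operatorname{ave}L(X_j,X_i,s_{ij}),\qquad I=\operatorname{ave}\int L(x,X_i,s_i)f(x)\,dx.
$$

By (3.5), the last integral has a bounded derivative in $s_i$. By (3.4), replacing $s_i$ with $s_{ij}$ therefore changes $I$ by $O(n^{-1})$. For a function $F(x,\dots)$, write $F^\circ=F-\int F(x,\dots)f(x)\,dx$. The remainder in (3.2) is then $T_1+T_2+O(n^{-1})$, where

$$
T_1=\operatorname{ave}\{L_1^\circ(X_j,X_i,s_{ij})-(fw)^\circ(X_j)\},\qquad T_2=\operatorname{ave}L_2^\circ(X_j,X_i,s_{ij}).
$$

*(ii) Bound for $T_1$.* The value $s_{ij}$ is the average over $k\ne i,j$ of $G(X_i,X_k)$, where

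$$
G(y,z)=\frac{K(0)+(n-2)K\{(y-z)/h_1\}}{(n-1)h_1^p}.
$$

Since $L_1$ is affine in $s$, $T_1$ is the average over all triples of distinct indices of

$$
L_1^\circ\{X_j,X_i,G(X_i,X_k)\}-(fw)^\circ(X_j).
$$

Take disjoint index sets $N_1,N_2,N_3$ of size $m=\lfloor n/3\rfloor$, and let $V$ be the same average restricted to $(j,i,k)\in N_1\times N_2\times N_3$. By symmetry, $T_1$ is the average of $V$ over all choices of these sets. All choices give $V$ the same distribution, so $\|T_1\|_q\le\|V\|_q$.

Now $V=m^{-1}\sum_{j\in N_1}D^\circ(X_j)$, where, with $f^*(y)=m^{-1}\sum_{k\in N_3}G(y,X_k)$,

$$
D(x)=\Big[\frac1m\sum_{i\in N_2}L\{x,X_i,f(X_i)\}-f(x)w(x)\Big]+\frac1m\sum_{i\in N_2}L'\{x,X_i,f(X_i)\}\,(f^*-f)(X_i).
$$

The bracket has mean $O(h^4)$, by Lemma 2.1 applied to the functions $f(x+\cdot)$, $x\in\mathscr R$. By (a) and (3.5), its $L^q$ norm is therefore $O(\gamma)$.

For $y\in S$ we have $Ef^*(y)=f(y)+O(\delta)$, and so $\|f^*(y)-f(y)\|_q\le C\delta$ by (a). Apply Minkowski's inequality conditionally on the observations indexed by $N_2$, which are independent of $f^*$. It shows that the second term of $D(x)$ has norm at most

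$$
C\delta\,\Big\|\frac1m\sum_{i\in N_2}|L'\{x,X_i,f(X_i)\}|\Big\|_q\le C\delta,
$$

by (a) and (3.5) again. Thus $\sup_x\|D(x)\|_q\le C\delta$.

Given $D$, the variable $V$ is a mean of $m$ independent centred terms. Rosenthal's inequality yields

$$
E|V|^q\le Cm^{-q/2}\int E|D(x)|^qf(x)\,dx\le C(n^{-1/2}\delta)^q.
$$

By (b), $T_1=O(n^{\eta-1/2}\delta)$ almost surely.

*(iii) Bound for $T_2$.* Only points $y\in S$ and values $|s-f(y)|\le n^\eta\delta$ occur. For these, (3.5) gives

$$
|L_2'|\le Cn^\eta\delta h^{-p},\qquad|L_2|\le Cn^{2\eta}\delta^2h^{-p}\,\mathbf 1\{x\in\mathscr R,\ |x-y|\le Ch\}.
$$

In $T_2$, replace $s_{ij}$ by $s_i$ and add the terms with $j=i$. By these bounds and (3.4), the total change is $O\{n^\eta\delta/(nh^p)\}=O(n^\eta\delta\gamma^2)$. The resulting sum has absolute value at most

$$
2\sup_{y\in S,\ |s-f(y)|\le n^\eta\delta}\Big|\frac1n\sum_jL_2^\circ(X_j,y,s)\Big|.
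$$

For fixed $y$ and $s$, the mean has $L^q$ norm $O(n^{2\eta}\delta^2\gamma)$ by (a). Hence, by (b), $T_2=O(n^{3\eta}\delta^2\gamma)$ almost surely.

*(iv) Conclusion.* The remainder in (3.2) is $O\{n^{3\eta}(n^{-1/2}\delta+\delta^2\gamma)\}$. Both $n^{-1/2}\delta$ and $\delta^2\gamma$ are smaller than $\gamma^2\asymp h^8$ by a power of $n$, because

$$
\frac12+\frac2{p+4}-\frac8{p+8}=\frac{p^2}{2(p+4)(p+8)}>0,\qquad\frac4{p+4}>\frac4{p+8}.
$$

Taking $\eta$ small completes the proof. $\square$

**EXAMPLE.** We show that (3.1) cannot be omitted. Take $p=1$, $\mathscr R=[0,1]$, $w=\mathbf 1_{\mathscr R}$, $A=3$, $h=n^{-1/9}$ and $h_1=n^{-1/5}$. Let $K$ be smooth with $K(0)>0$. Let $f$ be a smooth density which is positive except at 2 and equals $(y-2)^2$ near 2. The conditions of [6] hold. Theorem 3.1 applies with radius $1/4$, so it suffices to examine the additional parts $\hat I_*$ and $I_*$ arising from $1/4<|x-X_i|\le3$. We may ignore events whose probability tends to zero.

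By (a), (b) and (3.4), all the pilot estimators equal $f+o(h^2)$ uniformly on $[-3,4]$. Hence only observations with $|X_i-2|\le Ch$ contribute to the additional parts. For these, $\tilde f_j(X_i)=n\tilde f(X_i)/(n-1)$ whenever $X_j\in\mathscr R$. Condition on the indices and values of the observations in $[3/2,5/2]$. Then $I_*$ is fixed, and $\hat I_*=n^{-1}\sum_je(X_j)$ for a fixed function $e$ vanishing outside $\mathscr R$.

On $\mathscr R$, each contributing $X_i$ adds at most $C/n$ to $e$. It adds at least $c/n$ if $c_1h\le|X_i-2|\le2c_1h$, with $c_1$ small. This band and the interval $|y-2|\le Ch$ each contain $\asymp nh^3$ observations, so $e\asymp h^3$ on $\mathscr R$.

The $\asymp n$ remaining observations are conditionally independent and identically distributed, and each falls in $\mathscr R$ with a fixed probability in $(0,1)$. By the Berry–Esseen theorem, $\hat I_*$ is conditionally asymptotically normal, with standard deviation $\asymp h^3n^{-1/2}=h^{15/2}$. Therefore $P(|\hat I_*-I_*|\le h^8)\to0$, and the remainder in (3.2) is not $o(h^8)$, even in probability. Here $(nh)^{-1}=h^8$, so the conclusion of [6] fails. It also fails if $\check f_j$ is given radius $Ah$, since $\hat I$ is then at most its value for radius $1/4$, while $I_*\asymp h^3$.

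## REFERENCES

[1] ABRAMSON, I. S. (1982). On bandwidth variation in kernel estimates—a square root law. *Ann. Statist.* **10** 1217–1223.

[2] DE LA PEÑA, V. H. and GINÉ, E. (1999). *Decoupling: From Dependence to Independence*. Springer, New York.

[3] GINÉ, E. and SANG, H. (2010). Uniform asymptotics for kernel density estimators with variable bandwidths. arXiv:1007.4350.

[4] GINÉ, E. and SANG, H. (2010). On the estimation of smooth densities by strict probability densities at optimal rates in sup-norm. arXiv:1006.0971.

[5] HALL, P. (1990). On the bias of variable bandwidth curve estimators. *Biometrika* **77** 529–535.

[6] HALL, P. (1992). On global properties of variable bandwidth density estimators. *Ann. Statist.* **20** 762–778.

[7] HALL, P., HU, T. C. and MARRON, J. S. (1995). Improved variable window kernel estimates of probability densities. *Ann. Statist.* **23** 1–10.

[8] HALL, P. and MARRON, J. S. (1988). Variable window width kernel estimates of probability densities. *Probab. Theory Related Fields* **80** 37–49.

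[9] HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[10] MCKAY, I. J. (1993). A note on bias reduction in variable-kernel density estimates. *Canad. J. Statist.* **21** 367–375.

[11] ROSENTHAL, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* **8** 273–303.

[12] TERRELL, G. R. and SCOTT, D. W. (1992). Variable kernel density estimation. *Ann. Statist.* **20** 1236–1265.
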